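# How polarized are interpolating classifiers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Hodgkinson, Theisen and Mahoney proposed that one number, the polarization, governs what an ensemble gains from voting. They conjectured that it is below $4/3$ for independently trained interpolating neural networks. We study typical interpolators, that is, random networks conditioned on fitting $n$ training points, as $n\to\infty$. The results hold for every standard architecture, every number of classes, every positive input density and almost every noiseless teacher. (1) There is a universal polarization law, and it runs against the conjecture: the limiting polarization lies in $[4/3+c_0,\,3/2]$ for an absolute constant $c_0>0$. The conjecture fails with probability tending to one as the teacher's effective dimension $d$ grows. (2) The expected test error of one network is between $0.588\,d/n$ and $0.667\,d/n$, and that of the infinite ensemble is between $0.392\,d/n$ and $0.5\,d/n$. (3) The vote of $N$ networks exceeds the error of the infinite ensemble by a fraction between $1/(2N+4)$ and $1/(N-1)$. The expected error of three networks determines that of the infinite ensemble to within $2\%$.

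## 1 Introduction

Training several networks on one dataset and letting them vote is a dependable but expensive way to reduce test error. One would like to know beforehand how much the vote will gain and how many networks it will take.

Kim et al. [KHTM24] approached this through the *polarization* of an ensemble, which converts the probability that two members err together into a bound on the error of the vote. In their experiments it barely depended on the architecture. They conjectured a *neural polarization law*, by which ensembles of independently trained interpolating networks have polarization below $4/3$. They then used this constant to forecast large ensembles from three members.

We ask whether an architecture-free law exists at all. We answer this for *typical interpolators*, where each member is trained by drawing random weights until it fits the data. This is a standard model of interpolating networks, and in experiments it generalizes much as stochastic gradient descent does [MVSL21, CNM+23]. The contributions are the following.

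(i) We prove a **polarization law for every architecture** (Theorem 1). The constant $4/3$ does appear, but as a floor, and the ceiling is $3/2$. This disproves the conjecture for typical interpolators.

(ii) For networks with one linear skip input, we prove that the same floor and ceiling hold at **every sample size and width**, including infinite width (Theorem 2).

(iii) We determine the **learning curve of the $N$-member vote** within narrow universal bounds (Theorem 3). This gives the number of classifiers needed, asymptotically to within a factor of two (Corollary 1).

Section 2 fixes notation and reviews earlier work. Sections 3 to 5 state the results, and Section 6 discusses their scope. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Inputs have law $\mu$, with a positive density $\varphi$ on an open set $\mathcal X\subset\mathbb R^m$. A classifier is a measurable map $h:\mathcal X\to[K]$. The disagreement is $D(h,h')=\mu(h\ne h')$, and classifiers with zero disagreement are identified.

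An **architecture** is a family $(h_\theta)_{\theta\in\mathbb R^P}$ such that $\mathcal X$ and $(\theta,x)\mapsto h_\theta(x)$ are definable in an o-minimal expansion of the real field [vdD98]. This includes every finite network built from affine maps, ReLU, sigmoid, tanh, GELU, normalization and softmax attention, followed by an argmax [Spe99]. The parameters need not be identifiable.

Labels come from a teacher $h_\theta$. Its **effective dimension** $d=d(\theta)$ is $P$ minus the local dimension at $\theta$ of $\{\theta':h_{\theta'}=h_\theta\}$.

Students are drawn from a prior $\Pi$, the law of a jointly measurable random classifier. We say that $\Pi$ **covers** the architecture if $\Pi(E)=0$ implies that $\{\theta:h_\theta\in E\}$ is Lebesgue null. Here are two examples.

- The student has the teacher's architecture, and its weights have a positive density.
- $\mathcal X$ is bounded, the teacher is a fully connected ReLU network, and the student is any wider one of the same depth with Gaussian weights and biases. Indeed, for each $\theta$, a nonempty open set of the extra parameters switches off all the extra neurons.

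Given i.i.d. inputs $X_1,\dots,X_n\sim\mu$, the ensemble of **typical interpolators** is
$$\rho_n=\Pi\big(\,\cdot\mid h(X_i)=h_\theta(X_i)\text{ for all }i\le n\big).$$
Following [KHTM24], its point-wise error rate and its **polarization** are
$$W(x)=\rho_n\big(h(x)\neq h_\theta(x)\big),\qquad \eta_n=\frac{\mu(W>1/2)}{\int W^2\,d\mu},$$
with $0/0=0$.

For odd $N$, let $L_N$ be the test error of the majority (plurality) vote of $N$ independent draws from $\rho_n$, averaged over the draws. Let $L_\infty$ be the error of the vote of $\rho_n$ itself. Ties are broken arbitrarily. All these quantities depend on the training set.

We write $q=1-p$, $\operatorname{ent}(p)=-p\log p-q\log q$, $\beta_N(p)=\mathbb P(\mathrm{Bin}(N,p)>N/2)$, and
$$e_N(p)=p\,\beta_N(q)+q\,\beta_N(p),\qquad e_\infty(p)=\min(p,q).$$
The symbol $o_d(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly over architectures, input laws, priors and teachers.

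### 2.2 Earlier bounds on polarization and learning curves

Polarization is at most $4$ by the second-order Markov inequality [MLIS20]. It is at most $2$ under the competence condition of [TKY+23], as shown in [KHTM24]. The further bound in [KHTM24] is the maximum of $4/3$ and an empirical term, so it leaves the conjecture open.

The abundance of good interpolators is studied in [TKM21, CE26]. Buzaglo et al. [BHN+24] give sample complexity upper bounds for typical interpolators with narrow teachers, for quantized networks and for two-layer networks with a margin.

Exact constants are an older question. The annealed approximation predicts an error of order $1/n$ [AFS92]. Amari [Ama93] found that the *logarithmic* loss of a regular deterministic machine is asymptotically $d/n$, whatever its architecture. The classification error is harder, and was studied through the geometry of the set of consistent parameters in [IA96].

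Combined with Amari's formula, the information bound of [HKS94] gives $0.722\,d/n$ for one draw. The corresponding lower bound loses a logarithm. For the isotropic perceptron in high dimension, the constants are $0.625$ for one draw and $0.442$ for the infinite vote [OH91]; see [BKM+19] for a rigorous treatment of that model. These values correspond to polarization $\sqrt2$. We know of no earlier two-sided constants for general architectures.

## 3 The Polarization of Typical Interpolators

We begin with an example that shows where the constants come from.

**Example.** Consider thresholds on the line, with a flat input density. Suppose that the teacher's threshold and the members' thresholds are independent, with distribution function $F$. At the input $t$, the vote errs with probability $\min(F(t),1-F(t))$. Two members both err with probability $F(t)(1-F(t))$. The averaged polarization is therefore
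$$\eta(F)=\frac{\int\min(F,1-F)\,dt}{\int F(1-F)\,dt}.$$
It equals $3/2$ for the uniform law, $\sqrt2$ for the Gaussian law and $4/3$ for the Laplace law.

**Proposition 1.** *Every nondegenerate log-concave law has $4/3\le\eta(F)\le3/2$. Equality on the left holds only for Laplace laws.*

The set of interpolating networks is far from convex. We show, however, that after redundant parameters are removed and the rest are rescaled by $n$, it behaves like a cell of a Poisson hyperplane tessellation. The teacher is a uniform point of this cell, and the cell's marginals are log-concave. A separate argument shows that they cannot all be nearly Laplace.

**Theorem 1 (Polarization law).** *There is an absolute constant $c_0>0$ with the following property. Fix an architecture, an input law and a covering prior. For almost every $\theta$ with $d(\theta)\ge1$, the limit*
$$\bar\eta=\lim_{n\to\infty}\frac{\mathbb E\,\mu(W>1/2)}{\mathbb E\int W^2d\mu}$$
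*exists, does not depend on the prior, and satisfies*
$$\frac43+c_0\le\bar\eta\le\frac32 .$$
*Moreover, $\liminf_n\mathbb P(\eta_n>4/3)>0$, and for each fixed $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbb P(|\eta_n-\bar\eta|>\varepsilon)=o_d(1).$$
*In particular, $\limsup_n\mathbb P(\eta_n\le4/3)=o_d(1)$.*

The value $3/2$ is attained whenever $d=1$. Proposition 1 is proved in Appendix A, and the theorems are proved in Appendix D.

**Remark.** Theorem 1 is compatible with the values below $4/3$ measured in [KHTM24]. Real test sets contain points, such as mislabeled ones, on which every member errs. Suppose these make up a share $s$ of $\{W>1/2\}$ and the other points have polarization $\eta$. The overall polarization is then $1/(s+(1-s)/\eta)$. For $\eta\le3/2$, this is below $4/3$ once $s>1/4$. We have not tested this explanation.

## 4 Log-Concave Ensembles

Theorem 1 fixes the networks and lets $n$ grow. One structural assumption removes the limit and allows the width to exceed $n$.

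Let the input be $(x,t)$, where $x$ has any law and $t$ is independent and uniform on $[-R,R]$. Consider binary classifiers $\mathbf 1\{t>f(x)\}$. Call a prior on $f$ *log-concave* if $|f|\le R$ and its finite-dimensional marginals are log-concave. Examples are a deep network with frozen hidden layers and a Gaussian readout, and the Gaussian process of an infinitely wide network, each conditioned on $\sup|f|\le R$.

**Theorem 2.** *Draw the teacher and the students from the same log-concave prior, and let $\mathbb E'$ denote expectation given the labeled training set. For every $n$, almost surely,*
$$\frac43<\frac{\mathbb E'\mu(W>1/2)}{\mathbb E'\int W^2d\mu}\le\frac32,$$
*unless the numerator and denominator both vanish. Neither constant can be improved.*

**Remark (gradient descent).** Let $f$ be linear in more than $n$ bounded features that are linearly independent in $L^2$, and give the teacher standard Gaussian weights. Start each student at independent standard Gaussian weights. Train it by gradient descent on the squared loss against the teacher's real outputs.

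The student converges to the projection of its initial weights onto the solution set. This is an exact draw from the Gaussian posterior [MHTG17], and it interpolates the labels. The calculation proving Theorem 2 then gives a ratio that tends to $\sqrt2$ as $R\to\infty$. So the conjectured bound also fails for these gradient-trained ensembles.

## 5 A Universal Law for the Voting Curve

We now turn to the errors themselves. For odd $N$ and for $N=\infty$, let
$$a_N=\frac{\int_0^{1/2}e_N(p)\,dp/p}{\int_0^{1/2}\operatorname{ent}(p)\,dp/p},\qquad b_N=\frac12+\frac1{2(N+2)} .$$

**Theorem 3.** *In the setting of Theorem 1, for odd $N$ and for $N=\infty$,*
$$\mathbb E L_N=(c_N+o(1))\,\frac dn\quad\text{as }n\to\infty,\qquad a_N\le c_N\le b_N .$$
*The constant $c_N$ does not depend on the prior, and it equals $b_N$ when $d=1$. For each fixed $N$,*
$$\limsup_{n\to\infty}\mathbb E\,|nL_N/d-c_N|=o_d(1).$$

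| $N$ | $a_N$ (rounded down) | $b_N$ |
|---|---|---|
| $1$ | $0.588$ | $2/3$ |
| $3$ | $0.473$ | $3/5$ |
| $\infty$ | $0.392$ | $1/2$ |

Thus the single integer $d$ fixes the asymptotic error of a typical interpolator to within $7\%$. For ReLU networks on a bounded domain, widening the student does not change even the constant. Ratios of the constants are also tightly confined.

**Corollary 1 (How many classifiers).** *We have $c_\infty/c_1=\bar\eta/2\in(2/3,\,3/4]$. For odd $N\ge3$,*
$$\frac1{2N+4}\le\frac{c_N}{c_\infty}-1\le\frac1{N-1},\qquad\text{and}\qquad 1.19\le\frac{c_3}{c_\infty}\le1.23 .$$
*In the setting of Theorem 2, the same inequalities hold for every $n$, with $\mathbb E'L_N$ in place of $c_N$.*

Voting therefore removes between a quarter and a third of the error. Getting within a factor $1+\varepsilon$ of the infinite ensemble requires at least $1/(2\varepsilon)-2$ members, and any odd $N\ge 1+1/\varepsilon$ suffices. Dividing the expected error of a three-member vote by $1.21$ gives that of the infinite vote to within $2\%$. In this sense, the proposal of [KHTM24] to extrapolate from three members is correct.

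## 6 Discussion and Conclusion

Polarization obeys an architecture-free law, as Kim et al. suspected. For typical interpolators, the reason is that the set of consistent classifiers is asymptotically convex. The same fact controls the entire voting curve.

Theorems 1 and 3 assume noiseless labels and exclude a null set of teachers. Their convergence in $n$ is not claimed to be uniform in the size of the student. They make no claim about stochastic gradient descent on the cross-entropy loss.

The constant $c_0$ comes from a compactness argument and is not explicit. The upper bounds $3/2$ and $b_N$ are sharp, but we do not know the best lower bound on $\bar\eta$. The perceptron value $\sqrt2$ is a natural candidate.

## References

[AFS92] S. Amari, N. Fujita, S. Shinomoto. Four types of learning curves. *Neural Computation*, 1992.

[Ama93] S. Amari. A universal theorem on learning curves. *Neural Networks*, 1993.

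[BHN+24] G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro, D. Soudry. How uniform random weights induce non-uniform bias. *ICML*, 2024.

[BKM+19] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[Bob99] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.

[BP22] J. Barbier, D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. *Comm. Math. Phys.*, 2022.

[CE26] A. Y. Chen, A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469.

[CNM+23] P. Chiang et al. Loss landscapes are all you need. *ICLR*, 2023.

[Dub77] S. Dubuc. Critères de convexité et inégalités intégrales. *Ann. Inst. Fourier*, 1977.

[HKS94] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

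[IA96] K. Ikeda, S. Amari. Geometry of admissible parameter region in neural learning. *IEICE Trans. Fundamentals*, 1996.

[KHTM24] H. Kim, L. Hodgkinson, R. Theisen, M. W. Mahoney. How many classifiers do we need? *NeurIPS*, 2024.

[Kir94] B. Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. *Proc. AMS*, 1994.

[LP17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[MHTG17] A. Matthews, J. Hron, R. Turner, Z. Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. *NeurIPS workshop*, 2017.

[MLIS20] A. Masegosa, S. Lorenzen, C. Igel, Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[MVSL21] C. Mingard, G. Valle-Pérez, J. Skalse, A. Louis. Is SGD a Bayesian sampler? Well, almost. *JMLR*, 2021.

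[OH91] M. Opper, D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.*, 1991.

[Spe99] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 1999.

[SW08] R. Schneider, W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[TKM21] R. Theisen, J. Klusowski, M. W. Mahoney. Good classifiers are abundant in the interpolating regime. *AISTATS*, 2021.

[TKY+23] R. Theisen, H. Kim, Y. Yang, L. Hodgkinson, M. W. Mahoney. When are ensembles really effective? *NeurIPS*, 2023.

[vdD98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

## A Log-concave laws on the line

In Appendices A and B, $c$ and $C$ denote positive absolute constants. We use freely that log-concavity is preserved by linear maps, weak limits and conditioning on convex sets.

Let $F$ be the distribution function of a log-concave law with density $f$ and standard deviation $\sigma>0$. For $\chi$ vanishing at $0$ and $1$, put $J_F(\chi)=\int\chi(F(t))\,dt$.

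The function $I=f\circ F^{-1}$ is concave, because $I'=(\log f)'\circ F^{-1}$. Put $\kappa(p)=1/I(p)+1/I(q)$. If $\chi(p)=\chi(q)$, then $J_F(\chi)=\int_0^{1/2}\chi\kappa\,dp$.

The function $\kappa$ is convex and symmetric, and both $I(p)/p$ and $I(q)/p$ are nonincreasing. Also $1/12\le\sigma^2I(1/2)^2\le1/2$ [Bob99, Proposition 4.1]. Hence, on $(0,1/2]$,
$$\kappa\text{ is nonincreasing},\qquad p\kappa\text{ is nondecreasing},\qquad c\sigma\le\kappa(p)\le C\sigma/p. \tag{1}$$
In particular, standardized log-concave laws have uniformly exponential tails.

### A.1 Proof of Proposition 1 and related inequalities

Since $e_1=2pq$, Proposition 1 is part (i) of the following lemma.

**Lemma 1.** *Write $J_N=J_F(e_N)$. Then:*

*(i) $2/3\le J_\infty/J_1\le3/4$, with equality on the left only for Laplace laws.*

*(ii) $a_N\le J_N/J_F(\operatorname{ent})\le b_N$.*

*(iii) $1/(2N+4)\le J_N/J_\infty-1\le1/(N-1)$ for odd $N\ge3$.*

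*(iv) $1.19\le J_3/J_\infty\le1.23$.*

*Uniform laws attain the upper bounds in (i) and (ii).*

*Proof.* All integrals are over $(0,1/2]$. If $\chi_2>0$ and $\chi_1/\chi_2$ is nondecreasing, then (1) and Chebyshev's association inequality give
$$\frac{\int\chi_1/p}{\int\chi_2/p}\le\frac{\int\chi_1\kappa}{\int\chi_2\kappa}\le\frac{\int\chi_1}{\int\chi_2}. \tag{2}$$

(i) Apply (2) to $e_\infty/e_1=1/(2q)$. This ratio is strictly increasing, so equality on the left forces $p\kappa$ to be constant. Then $p/I(p)$ and $p/I(q)$ are both constant. Thus $I$ is a multiple of $\min(p,q)$, and the law is Laplace.

(ii) Let $N=2k+1$. We have $e_N=p+(1-2p)\beta_N$ and $\beta_N-\beta_{N-2}=-\frac12\binom{2k}k(pq)^k(1-2p)$. Therefore
$$e_N=e_{N-2}-\tfrac12\tbinom{2k}k(pq)^k(1-4pq).$$
Since $\binom{2k}k\le4\binom{2k-2}{k-1}$, induction shows that $e_N/(pq)$ is a polynomial in $pq$ with nonnegative coefficients and leading term $2\binom{2k}k(pq)^k$. So it is nondecreasing.

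On the other hand, $\operatorname{ent}(p)/(pq)=\sum_{i\ge1}(p^{i-1}+q^{i-1})/i$ is nonincreasing. Thus (2) applies to $e_N/\operatorname{ent}$, and likewise for $N=\infty$.

To evaluate the upper bound, let $U$ be the median of $N$ independent uniform variables. Then $\beta_N(p)=\mathbb P(U\le p)$, and $V=(1-2U)^2$ has law $\mathrm{Beta}(\frac12,k+1)$. Substituting $y=(1-2p)^2$ gives
$$\int_0^s(1-2p)\beta_N(p)\,dp=\tfrac18\,\mathbb E\big(V-(1-2s)^2\big)_+ . \tag{3}$$
At $s=1/2$ this equals $1/(8(N+2))$. Since $\int\operatorname{ent}=1/4$, the upper bound in (2) is $b_N$.

(iii) By (1) and (3), $J_N-J_\infty\ge\kappa(\frac12)/(8(N+2))$ and $J_\infty\le\kappa(\frac12)/4$. This gives the lower bound.

For the upper bound, note that $V-y^2\le(1-y)^2V/(1-V)$, which rearranges to $(V-y)^2\ge0$. Also $\mathbb E[V/(1-V)]=1/(N-1)$. So (3) is at most $\frac1{N-1}\int_0^sp\,dp$. The claim follows because $\kappa$ is a positive mixture of indicators of intervals $(0,s]$.

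(iv) The quantity $J_3/J_\infty-1$ is the mean of $g(p)=3p-8p^2+4p^3$ under the weight $p\kappa$. The function $g$ is concave on $[0,1/2]$ and vanishes at both ends. For $\lambda\in\{0.19,0.23\}$, the difference $g-\lambda$ is positive exactly on an interval $(p_1,p_2)$.

By (1), there is $s\in[p_1,p_2]$ such that a multiple of $\min(p,s)$ agrees with $p\kappa$ at $p_1$ and $p_2$. It lies above $p\kappa$ between these points and below it elsewhere. Likewise, a multiple of some $\max(p,s)$ agrees with $p\kappa$ at both points and satisfies the reverse inequalities.

It therefore suffices to bound the mean of $g$ from above under the weights $\min(p,s)$, and from below under the weights $\max(p,s)$. These means are
$$\frac{\frac5{24}-s^2+\frac43s^3-\frac25s^4}{1-s}\qquad\text{and}\qquad\frac{\frac15+4s^3-\frac{16}3s^4+\frac85s^5}{1+4s^2}.$$
On $[0,1/2]$, the first is at most $0.224$ and the second is at least $0.192$. ∎

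### A.2 Two lemmas for the strict gap

**Lemma 2.** *For each $\alpha\in(0,1/2]$ there is $\delta_\alpha>0$ with the following property. Let $(X,X')$ be log-concave, with both coordinates of mean $0$ and variance $1$. If the law $F$ of $X$ has $\eta(F)\le4/3+\delta_\alpha$, then for $0\le t\le1/\alpha$,*
$$\mathbb P(X>t)\ge e^{-2/\alpha},\qquad\operatorname{Var}(X'\mid X>t)\le3 .$$

*Proof.* Otherwise, take counterexamples with $\eta(F)\to4/3$, and pass to a subsequence along which the laws and the values of $t$ converge. The uniform exponential tails make the moments and $\eta(F)$ converge as well.

By Lemma 1(i), the limiting $X$ is Laplace. Hence $\mathbb P(X>t)=\frac12e^{-\sqrt2t}>e^{-2/\alpha}$.

Suppose that the limiting pair has a density $f$. For $x>0$, the sections $f_x=e^{\sqrt2x}f(x,\cdot)$ have equal integrals. So $f_x$, $f_y$ and $f_{(x+y)/2}$ give equality in the Prékopa–Leindler inequality. By its equality case [Dub77], $f_x$ and $f_y$ are translates of $f_{(x+y)/2}$ by opposite amounts.

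Thus, given $X>0$, the variable $X'$ is a multiple of $X$ plus an independent variable. This also holds if the pair has no density, since then $X'=\pm X$. The exponential law is memoryless, so
$$\operatorname{Var}(X'\mid X>t)=\operatorname{Var}(X'\mid X>0)\le2 .$$
Both conclusions hold strictly in the limit, which is a contradiction. ∎

For $F,G\in[0,1]$, define $A_\alpha(F,G)=1-G^\alpha F^{1-\alpha}-(1-G)^\alpha(1-F)^{1-\alpha}$.

**Lemma 3.** *Let $F$ and $G$ be log-concave laws with variances at most $3\sigma^2$, whose means differ by $\Delta$. If $\alpha\le1/2$ and $|\Delta|\le C_0\sigma/\alpha$, then*
$$\int A_\alpha(F(t),G(t))\,dt\ge c\,\alpha\Delta^2/\sigma,$$
*where $c$ depends only on $C_0$.*

*Proof.* Take $\sigma=1$ and put $M=\min(F+G,2-F-G)$. Concavity in $\alpha$ gives
$$A_\alpha\ge2\alpha A_{1/2}\ge\alpha(F-G)^2/(2M).$$
We have $\int M\le4+|\Delta|$ and $|\int(F-G)|=|\Delta|$. By Cauchy–Schwarz, $\int A_\alpha\ge\alpha\Delta^2/(8+2|\Delta|)$. This settles the case $|\Delta|\le C_1$, for any fixed $C_1$.

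Now let $|\Delta|>C_1$ and $x=c_1|\Delta|$. Choose $c_1$ small and then $C_1$ large, so that $4\le x\le1/\alpha$ and the following holds. For $t$ in the middle third between the means, one side of $t$ has $F$-mass $F_1\ge1/2$ and $G$-mass $G_1\le e^{-x}F_1$. This is possible by the exponential tails.

The quantity $A_\alpha$ is the sum, over the two sides, of the nonnegative terms $\alpha G_i+(1-\alpha)F_i-G_i^\alpha F_i^{1-\alpha}$. The first term is at least $\frac12(1-\alpha-e^{-\alpha x})\ge\alpha x/8$. Integrating over the middle third finishes the proof. ∎

## B The Poisson cell

Let $\gamma$ be a measure on $\mathbb R^d\setminus\{0\}$ with $\int|v|\,d\gamma<\infty$, not concentrated on a proper subspace. Let $\Lambda$ be the image of $\gamma(dv)\,dt$ under the map $(v,t)\mapsto\{z:\langle v,z\rangle=t\}$. It is a locally finite, translation invariant measure on hyperplanes.

Let $Z$ be the cell containing $0$ in a Poisson process of intensity $\Lambda$, and write $|Z|$ for its volume. The cell contains the ball of radius $r$ about $0$ with probability $1-O(r)$. Covering $\mathbb R^d$ by finitely many narrow cones shows that its diameter has an exponential tail. In particular, $\log|Z|\in L^2$.

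We also let hyperplanes arrive over time at rate $\Lambda$. The cell $Z_s$ at time $s$ has the law of $Z/s$.

For a hyperplane $H$, let $W(H)$ be the fraction of $Z$ that $H$ separates from $0$. For $z$ uniform in $Z$, the variable $\langle v,z\rangle$ is log-concave. Let $F_v$ be its distribution function and $\sigma(v)$ its standard deviation. Define
$$T(\psi)=\int\psi(W(H))\,\Lambda(dH),\qquad J(\chi)=\int J_{F_v}(\chi)\,\gamma(dv),\qquad\bar\psi(p)=p\psi(q)+q\psi(p).$$
Finally, write $Z=Z^\circ-\xi$, where $Z^\circ$ has centroid $0$. The point $\xi$ is the teacher's position in $Z^\circ$.

### B.1 Calibration and entropy

The first part of the next lemma is the classical relation between the zero cell and the volume-weighted typical cell [SW08]. The second part is Amari's law [Ama93] in the limit model.

**Lemma 4.** *Given $Z^\circ$, the point $\xi$ is uniform in $Z^\circ$. Hence $\mathbb E[T(\psi)\mid Z^\circ]=J(\bar\psi)$ for $\psi\ge0$ with $\psi(0)=0$. Moreover,*
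$$\mathbb E\log\frac{|Z_1|}{|Z_s|}=d\log s\quad(s\ge1),\qquad\mathbb EJ(\operatorname{ent})=d,\qquad cd\le\mathbb E\int\sigma\,d\gamma\le Cd .$$

*Proof.* For $g\ge0$, translating the process by $-z$ gives
$$\mathbb E\frac{\mathbf 1\{z\in Z\}\,g(Z-z)}{|Z|}=\mathbb E\frac{\mathbf 1\{-z\in Z\}\,g(Z)}{|Z|}.$$
Integrating over $z$ shows that moving the origin to a uniform point of $Z$ preserves the law of $Z$. This proves the first claim. If a hyperplane cuts $Z^\circ$ into fractions $p$ and $q$, then $W=q$ with probability $p$, and $W=p$ otherwise. This gives the formula for $T$.

The first identity follows from scaling. Now write $\log(|Z_1|/|Z_2|)$ as the sum of its jumps. With $\psi(w)=-\log(1-w)$, Mecke's formula [LP17] and scaling give
$$d\log2=\int_1^2\mathbb ET(\psi)\,\frac{ds}s .$$
Since $\bar\psi=\operatorname{ent}$, this is the second identity. The last claim follows from it and (1). ∎

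### B.2 The gap above 4/3

Scale invariance fixes the rate at which new hyperplanes shrink the tails of the marginals. We show that Laplace tails would shrink faster than this.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that $\mathbb EJ(e_\infty)\ge(\frac43+c_0)\,\mathbb EJ(pq)$.*

*Proof.* Fix $\alpha\in(0,1/2]$. Let $p_{v,b}=1-F_v(b)$, and let $G^{v,b}_{v'}$ be the distribution function of $\langle v',z\rangle$ given $\langle v,z\rangle>b$. Define
$$\Phi(Z)=\iint(p_{v,b}^\alpha-p_{v,b})\,db\,\gamma(dv),$$
$$\mathcal E(Z)=\iint p_{v,b}^\alpha\left[\iint A_\alpha\big(F_{v'}(t),G^{v,b}_{v'}(t)\big)\,dt\,\gamma(dv')\right]db\,\gamma(dv).$$
Both are translation invariant. Under dilation they are homogeneous of degrees $1$ and $2$, respectively.

*Step 1: an exact identity.* Add a hyperplane whose sides have masses $F_1,F_2$, and masses $G_1,G_2$ given $\langle v,z\rangle>b$. By Lemma 4, side $i$ is kept with probability $F_i$. In that case $p=p_{v,b}$ becomes $pG_i/F_i$. So $p^\alpha-p$ decreases on average by $p^\alpha A_\alpha(F_1,G_1)$. Mecke's formula gives
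$$\mathbb E\Phi(Z_1)-\mathbb E\Phi(Z_2)=\int_1^2\mathbb E\,\mathcal E(Z_s)\,ds .$$
The jumps are absolutely summable in expectation because the diameter of $Z_1$ has all moments. By scaling, the two sides equal $\frac12\mathbb E\Phi(Z)$ and $\frac12\mathbb E\,\mathcal E(Z)$. Using (1) and Lemma 4,
$$\mathbb E\,\mathcal E(Z)=\mathbb E\Phi(Z)\le Cd/\alpha. \tag{4}$$

*Step 2: nearly Laplace directions.* Let $\mathcal L=\{v:\eta(F_v)\le4/3+\delta_\alpha\}$. Put
$$Q=\int\frac{vv^\top}{\sigma(v)}\,\gamma(dv),\qquad\lambda(v)=\frac{v^\top Q^{-1}v}{\sigma(v)^2}.$$
Then $\int\lambda\sigma\,d\gamma=\operatorname{tr}(Q^{-1}Q)=d$.

Take $z$ uniform in $Z^\circ$. Let $v\in\mathcal L$ and $b=t\sigma(v)$ with $0\le t\le1/\alpha$. Let $y$ be the mean of $z$ given $\langle v,z\rangle>b$.

By Lemma 2, $p_{v,b}\ge e^{-2/\alpha}$, and $G^{v,b}_{v'}$ has variance at most $3\sigma(v')^2$ for every $v'$. The first bound and the exponential tails give $|\langle v',y\rangle|\le C\sigma(v')/\alpha$. By Lemma 3 and Cauchy–Schwarz, the bracket in $\mathcal E$ is at least
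$$c\alpha\,y^\top Qy\ge c\alpha\,\frac{\langle v,y\rangle^2}{v^\top Q^{-1}v}\ge\frac{c\alpha t^2}{\lambda(v)} .$$
Since $p_{v,b}^\alpha\ge e^{-2}$, integration over $b$ and $v$ gives
$$\mathcal E(Z)\ge c\alpha^{-2}\int_{\mathcal L}\frac\sigma\lambda\,d\gamma .$$

*Step 3: conclusion.* By (4) and Cauchy–Schwarz,
$$\Big(\mathbb E\int_{\mathcal L}\sigma\,d\gamma\Big)^2\le d\;\mathbb E\int_{\mathcal L}\frac\sigma\lambda\,d\gamma\le C\alpha d^2 .$$
Fix a small absolute $\alpha$. Lemma 4 then gives $\mathbb E\int_{\mathcal L^c}\sigma\,d\gamma\ge cd$. Proposition 1 and (1) yield
$$\mathbb E\big[J(e_\infty)-\tfrac43J(pq)\big]\ge\delta_\alpha\,\mathbb E\int_{\mathcal L^c}J_{F_v}(pq)\,d\gamma\ge c\,\delta_\alpha d .$$
Since $\mathbb EJ(pq)\le Cd$, the lemma follows. ∎

### B.3 Concentration

The next proof perturbs the model by a few extra observations. This device comes from the theory of Bayes-optimal inference [Mon08, BP22].

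**Lemma 6.** *For $\psi(w)$ equal to $w^2$, $\beta_N(w)$ or $\mathbf 1\{w>1/2\}$, we have $\mathbb E|T(\psi)-\mathbb ET(\psi)|=d\cdot o_d(1)$, uniformly in $\gamma$.*

*Proof.* Add an independent Poisson process of intensity $\delta\Lambda$, with $\delta\le1$. By translation invariance, it remains independent of $(Z^\circ,\xi)$ when viewed in the frame of $Z^\circ$. For each new hyperplane $H_i$ that meets $Z^\circ$, let $Y_i$ be the side containing $\xi$.

Given $Z^\circ$, let $\mathcal R$ be the relative entropy of the law of $(H_i,Y_i)_i$ with respect to the law in which the sides are drawn independently, with the same marginals. The probability of the observed sides is the fraction of the cell that survives. So Lemma 4 gives
$$\mathbb E\mathcal R=\delta\,\mathbb EJ(\operatorname{ent})-d\log(1+\delta)\le d\delta^2/2. \tag{5}$$

*Step 1: fluctuations of the teacher.* Let $S=\sum_i\psi(W(H_i))$. This is a function of $Z^\circ$ and $(H_i,Y_i)_i$, and $\mathbb E[S\mid Z^\circ,\xi]=\delta T(\psi)$.

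With independent sides, $S$ is compound Poisson with mean $\delta J(\bar\psi)$ and jumps in $[0,1]$. Its centered cumulant generating function at $\pm\lambda$ is at most $\lambda^2\delta J(\bar\psi)$ for $0<\lambda\le1$. The Donsker–Varadhan inequality and Jensen's inequality give
$$\lambda\delta\,\mathbb E|T(\psi)-J(\bar\psi)|\le\mathbb E\mathcal R+\log2+\lambda^2\delta\,\mathbb EJ(\bar\psi).$$
Since $\psi(w)\le2w$, we have $\mathbb EJ(\bar\psi)\le Cd$. Taking $\delta=d^{-1/2}$ and $\lambda=d^{-1/4}$ gives $\mathbb E|T(\psi)-J(\bar\psi)|\le Cd^{3/4}$.

*Step 2: fluctuations of the shape.* Flip each $Y_i$ independently with probability $\varepsilon\in(0,1/2)$. Let $\ell(z)$ be the likelihood of the flipped bits when the teacher is at $z$, and set
$$\mathcal F=\log\int_{Z^\circ}\frac{\ell(z)}{\ell(\xi)}\,dz .$$
In the teacher's frame, $\mathcal F$ is a square integrable functional of a marked Poisson process. The Poisson Poincaré inequality [LP17, Theorem 18.7] bounds its variance by the expected integral of the squared change caused by adding one point.

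Let $p',q'$ be the masses of the two sides of a hyperplane under the posterior proportional to $\ell$. Let $W'$ be the mass of the side away from $\xi$. Adding a noiseless hyperplane changes $\mathcal F$ by $\log(1-W')$. Adding a noisy one changes it by at most $C_\varepsilon W'$.

In both cases, the posterior mean of the squared change is at most $C_\varepsilon\sqrt{p'q'}$. Since $\sqrt{pq}$ is concave, Jensen's inequality and (1) give
$$\operatorname{Var}\mathcal F\le C_\varepsilon\,\mathbb EJ(\sqrt{pq})\le C_\varepsilon d .$$
The same argument gives $\operatorname{Var}\log|Z|\le Cd$.

Now $\mathbb E[\log|Z|-\mathcal F\mid Z^\circ]$ is the mutual information between $\xi$ and the noisy observations. It equals $\delta J(\chi_\varepsilon)-\mathcal R_\varepsilon$, where
$$\chi_\varepsilon(p)=\operatorname{ent}(\varepsilon+(1-2\varepsilon)p)-\operatorname{ent}(\varepsilon)$$
and $\mathcal R_\varepsilon$ is the analogue of $\mathcal R$ for the flipped bits. By data processing, $0\le\mathcal R_\varepsilon\le\mathcal R$. So (5), with $\delta=d^{-1/4}$, gives
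$$\mathbb E|J(\chi_\varepsilon)-\mathbb EJ(\chi_\varepsilon)|\le C_\varepsilon\sqrt d/\delta+d\delta\le C_\varepsilon d^{3/4}.$$

*Step 3: approximation.* With $y=(1-2p)^2$,
$$\frac{\chi_\varepsilon(p)}{4pq}=\sum_{k\ge1}(1-2\varepsilon)^{2k}\,\frac{1+y+\dots+y^{k-1}}{2k(2k-1)} .$$
As $\varepsilon$ varies, the uniformly closed span of these functions contains every coefficient of the series. It therefore contains every polynomial in $y$, and hence the continuous symmetric function $\bar\psi/(pq)$.

A uniform error $\tau$ in this function changes $J(\bar\psi)$ by at most $\tau J(pq)$, which has mean at most $C\tau d$. Let $d\to\infty$ and then $\tau\to0$. ∎

## C From networks to the Poisson cell

Constants in this appendix may depend on the model. We use the following standard facts about definable sets and maps [vdD98].

- They admit finite $C^k$ cell decompositions for every $k$. In particular, a definable set is null exactly when it has empty interior.
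- The finite members of a definable family have bounded size.
- Elements of the members of a definable family, and representatives of a definable equivalence relation, can be chosen definably.

### C.1 Linearizing the decision boundary

Let $S\subset\mathbb R^P\times\mathcal X$ be the set where $h$ is not locally constant. Let $M\subset S$ be the set of points near which $S$ is a $C^{P+m}$ hypersurface. By cell decomposition, $\dim(S\setminus M)\le P+m-2$.

Near a point of $M$, the label is constant on each of the two sides. Call the point a *wall point* if these labels differ. Let $(\nu_1,\nu_2)\in\mathbb R^P\times\mathbb R^m$ be a measurable unit normal to $M$. By Sard's theorem, $\nu_2\ne0$ everywhere above almost every $\theta$, and $\nu_1\ne0$ everywhere above almost every $x$.

Let $\Gamma_\theta$ be the set of $x$ for which $(\theta,x)$ is a wall point with $\nu_2\ne0$. Let $\gamma_\theta$ be the image of $\varphi\,d\mathcal H^{m-1}$ on $\Gamma_\theta$ under $v=\nu_1/|\nu_2|$, with $v=0$ discarded. Define the hyperplane measure $\Lambda_\theta$ on $\mathbb R^P$ from $\gamma_\theta$ as in Appendix B.

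**Lemma 7.** *Fix nonzero $z_1,\dots,z_k\in\mathbb R^P$. For almost every $\theta$, we have $\int|v|\,d\gamma_\theta<\infty$ and*
$$n\,\mu\big(h_{\theta+z_i/n}\ne h_\theta\text{ for all }i\big)\to\Lambda_\theta(H\text{ separates }0\text{ from every }z_i),$$
$$n\,\mu\big(h_\theta,\ h_{\theta+z_1/n},\ h_{\theta+z_2/n}\text{ are distinct}\big)\to0 .$$

*Proof.* Consider lines parallel to $z_1$. By Sard's theorem and Fubini's theorem, for almost every line $\ell$ and almost every $x$, the set $\ell\times\{x\}$ meets $S$ only in $M$, and transversally. These crossings are isolated, so their number is at most a constant $C$.

Parametrize $\ell$ as $\theta+tz_1$. Record each wall crossing by its time $t$ and its direction $\nu=\nu_1/|\nu_1|$, and average over $x\sim\mu$. This defines a measure of total mass at most $C$.

Crossings with $\nu_2=0$ occur at a null set of times. By the area and coarea formulas, the remaining crossings contribute the image of
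$$|\langle v,z_1\rangle|\;\gamma_{\theta+tz_1}(dv)\,dt .$$
Applying this to the coordinate directions proves the integrability claim.

By Lebesgue differentiation, the following statements hold for almost every base point $\theta$.

(a) Restrict the crossing measure to $0\le t\le1/n$, rescale time by $n$, and multiply the mass by $n$. The result converges weakly to the image of $|\langle v,z_1\rangle|\gamma_\theta(dv)\,dt$ on $0\le t\le1$. If $(t,\nu)$ is identified with the hyperplane through $tz_1$ normal to $\nu$, this limit is $\Lambda_\theta$ restricted to the hyperplanes separating $0$ from $z_1$.

(b) The inputs $x$ for which an endpoint of $[\theta,\theta+z_1/n]\times\{x\}$ lies in $S$ have measure $o(1/n)$.

(c) Let $M_j$ be compact sets increasing to $M\cap\{\nu_1\ne0\}$. The expected number of crossings of $M\setminus M_j$ on this segment is $(\varepsilon_j+o(1))/n$, where $\varepsilon_j\to0$. This holds because the corresponding finite measures on $\ell$ decrease to zero.

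Discard the inputs in (b), and those with a crossing outside $M_j$. Also discard those with a wall crossing whose rescaled tangent hyperplane passes within $\varepsilon$ of one of $0,z_1,\dots,z_k$. The limit in (a) gives no mass to hyperplanes through a fixed point. Hence $\limsup_n n\mu(\text{discarded})$ tends to zero as $j\to\infty$ and $\varepsilon\to0$.

By compactness of $M_j$, for large $n$ every remaining input is of one of two kinds.

- There is no wall crossing, and $h_{\theta+z_1/n}(x)=h_\theta(x)$.
- There is exactly one wall crossing. Then $\theta$ and the points $\theta+z_i/n$ receive only two labels, according to their side of its tangent hyperplane.

Discarded inputs contribute at most $C$ crossings each, so both limits follow from (a). ∎

### C.2 Removing redundant parameters

Two parameters give the same classifier exactly when the set where the labels differ has empty interior. This is a definable equivalence relation. Let $r(\theta)$ be a definable choice of representative.

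Off a null set, $r$ is $C^1$ with locally constant rank. By the constant rank theorem, this rank is $d=d(\theta)$. The same theorem covers almost all of $\mathbb R^P$ by countably many open sets $O$ of the following form. After a permutation of coordinates, $\theta=(u,u')$ with $u\in\mathbb R^d$. There is a diffeomorphism $\theta\mapsto(s(\theta),u')$ from $O$ onto a box, and two points of $O$ give the same classifier exactly when their values of $s$ agree.

Each slice $\{u'=\text{const}\}$ of $O$ therefore lists the classifiers of $O$ exactly once. A set of classifiers is null in the slice exactly when it is null in $O$. So it suffices to prove the theorems for almost every point of one slice of each $O$ with $d\ge1$.

**Lemma 8.** *For almost every $\theta\in O$, the projection of $\gamma_\theta$ to $\mathbb R^d$ is not concentrated on a proper subspace.*

*Proof.* Let $E$ be the definable set of $\theta$ for which some unit vector $e\in\mathbb R^d\times\{0\}$ is orthogonal to $\nu_1$ at all wall points above $\theta$. For almost every $\theta\notin E$ and every unit $e\in\mathbb R^d\times\{0\}$, we have $\langle v,e\rangle\ne0$ on a nonempty open part of $\Gamma_\theta$. Since $\varphi>0$, it suffices to show that $E\cap O$ is null.

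Otherwise, $E\cap O$ contains a ball on which $e(\theta)$ can be chosen $C^1$. Let $\phi_t$ be the flow of this vector field, started in a smaller ball and run for a short time $t_0$.

For almost every $x$, the fiber $(S\setminus M)_x$ has dimension at most $P-2$, so almost every trajectory misses it. Almost every trajectory is also transversal to $M_x$, by Sard's theorem applied to $(y,t)\mapsto\phi_{-t}(y)$ for $y\in M_x$. Since $e$ is tangent to the walls, such a trajectory meets no wall point.

By Fubini's theorem, $h_{\phi_{t_0}(\theta)}=h_\theta$ for almost every starting point $\theta$. But these two parameters are distinct points of one slice, which is a contradiction. ∎

By Fubini's theorem, we can fix a slice $(g_u)_{u\in U}$ such that, for almost every $u$, Lemma 8 holds and Lemma 7 holds for almost all tuples of vectors in $\mathbb R^d$. Let $\gamma$ be the projected measure at $u$, with $0$ removed. It satisfies the assumptions of Appendix B. For almost every $z$,
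$$nD(g_u,g_{u+z/n})\to\|z\|:=\int|\langle v,z\rangle|\,d\gamma, \tag{6}$$
and $\|\cdot\|$ is a norm.

### C.3 Every covering prior is locally flat

Let $B(r)=\{h:D(h,g_u)\le r\}$.

**Lemma 9.** *For almost every $u$, there is $\pi(u)\in(0,\infty)$ such that, for every $R$, the following two measures differ by $o(1)$ in total variation:*

- *the restriction of $n^d\,\Pi$ to $B(R/n)$;*
- *the image of $\pi(u)\,dz$ on $\{\|z\|\le R\}$ under $z\mapsto g_{u+z/n}$.*

*Proof.* We first split $U$ into bi-Lipschitz pieces, in the manner of [Kir94]. By (6), for almost every $u$ there is an integer $j$ such that
$$G_j(u)=\{y:|y-u|/j\le D(g_u,g_y)\le j|y-u|\}$$
has density one at $u$.

Fix $j$ and $i$. Consider those $u$ for which $G_j(u)$ fills all but a sufficiently small fraction, depending on $j$, of every ball about $u$ of radius below $1/i$. Let $u,\tilde u$ be two such points at distance $s<1/(2i)$. The ball of radius $s/(4j^2)$ about $\tilde u$ then meets $G_j(u)\cap G_j(\tilde u)$. The triangle inequality gives
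$$s/(2j)\le D(g_u,g_{\tilde u})\le2js .$$
So almost all of $U$ is covered by countably many compact sets $A$ on which $g$ is bi-Lipschitz.

Fix such a set $A$. The restriction of $\Pi$ to $g(A)$ pulls back to $\pi(u)\,du$ plus a singular measure. Since $\Pi$ covers the architecture, $\pi>0$ almost everywhere on $A$.

We next show that, for almost every $u\in A$,
$$\Pi(B(r)\setminus g(A))=o(r^d). \tag{7}$$
Let $E$ be the set of $u\in A$ where the upper limit of $r^{-d}\Pi(B(r)\setminus g(A))$ exceeds $\varepsilon$. The $5r$-covering lemma gives disjoint balls of radii $r_i<\delta$ whose fivefold enlargements cover $g(E)$, and for which
$$\varepsilon\sum_ir_i^d\le\Pi\big(0<\operatorname{dist}(h,g(A))\le\delta\big).$$
The right side tends to zero with $\delta$. Since $g$ is bi-Lipschitz on $A$, the outer measure of $E$ is at most $C\sum_i r_i^d$. This proves (7).

Finally, take a density point $u$ of $A$ that satisfies (6) and (7), is a Lebesgue point of $\pi$, and is a point where the singular part has density zero. The sets $\{z:u+z/n\in A,\ g_{u+z/n}\in B(R/n)\}$ are uniformly bounded, and they converge in measure to $\{\|z\|\le R\}$. The lemma follows. ∎

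### C.4 The limit theorem

**Lemma 10.** *For almost every $u$, with teacher $g_u$,*
$$n\!\int\! W^2d\mu\to T(w^2),\qquad n\mu(W>\tfrac12)\to T(\mathbf 1_{w>1/2}),\qquad nL_N\to T(\beta_N),\qquad nL_\infty\to T(\mathbf 1_{w>1/2}).$$
*The convergence holds jointly in law, and the means converge.*

*Proof.* Write $L(h)=D(h,g_u)$, and let $V_n$ be the set of classifiers that fit the training data.

*Step 1: tails.* Lemma 9 gives $cr^d\le\Pi(B(r))\le Cr^d$ for $r\le1$. For $\varepsilon\le1$, we have $\mathbb E\,\Pi(B(\varepsilon/n)\setminus V_n)\le\varepsilon\,\Pi(B(\varepsilon/n))$. Hence $\Pi(V_n)\ge c(\varepsilon/n)^d$ with probability at least $1-2\varepsilon$. In particular, $\rho_n$ is almost surely defined. Also,
$$\mathbb E\,\Pi(V_n\setminus B(t/n))\le e^{-t/2}\int e^{-nL/2}d\Pi\le Ce^{-t/2}n^{-d}.$$
Taking $\varepsilon=e^{-t/(2d+2)}$ gives
$$\mathbb E\,\rho_n(nL>t)\le Ce^{-t/(2d+2)}. \tag{8}$$
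Thus $n\int W\,d\mu=\int nL\,d\rho_n$ is bounded in $L^2$. Every quantity in the lemma is at most twice this one, so they are all uniformly integrable.

*Step 2: moments of $W$.* Let $f_k(h_1,\dots,h_k)=n\mu(\text{all }h_i\text{ err})$, so that $n\int W^kd\mu=\int f_k\,d\rho_n^{\otimes k}$. Fix $R$, and let $\pi_n$ be the restriction of $n^d\Pi/\pi(u)$ to $V_n\cap B(R/n)$.

The mass of $\pi_n$ and the integrals $\int f_k\,d\pi_n^{\otimes k}$ are random variables bounded uniformly in $n$. Each of their mixed moments is an integral over finitely many classifiers. The integrand is a product of factors $f_k$ and the probability
$$\big(1-\mu(\text{some }h_i\text{ errs})\big)^n$$
that all these classifiers fit the data.

By Lemma 9, we may substitute $h_i=g_{u+z_i/n}$ and integrate over $\|z_i\|\le R$, keeping the indicators of $B(R/n)$. By Lemma 7 and inclusion–exclusion, the probability above converges almost everywhere to
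$$\exp\big(-\Lambda(H\text{ separates }0\text{ from some }z_i)\big)=\mathbb P(\text{all }z_i\in Z).$$
Lemma 7 also gives the limits of the factors $f_k$. By bounded convergence and the method of moments, our variables converge jointly in law to their counterparts for Lebesgue measure on $Z\cap\{\|z\|\le R\}$. This set has positive volume, so we may normalize.

Since $f_k\le\min_i nL(h_i)$, conditioning $\rho_n$ on $B(R/n)$ changes $\int f_k\,d\rho_n^{\otimes k}$ by at most $k\int nL\,\mathbf 1\{nL>R\}\,d\rho_n$. By (8), the mean of this bound tends to zero as $R\to\infty$, uniformly in $n$. Hence $n\int W^kd\mu\to T(w^k)$ jointly in law for $k\ge1$.

It follows that the random measures $n\,w\,\mu(W\in dw)$ on $[0,1]$ converge in law for the weak topology. Their limit has no atoms, since each $F_v$ is strictly increasing on its support. So
$$n\int\psi(W)\,d\mu\to T(\psi)$$
jointly in law, with convergence of means, whenever $\psi(0)=0$ and $\psi(w)/w$ is bounded and piecewise continuous.

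*Step 3: more than two classes.* Let $\Theta_n$ be the probability that two draws from $\rho_n$ give different wrong labels at a test point. Repeating Step 2 with the second limit of Lemma 7 gives $n\,\mathbb E\Theta_n\to0$.

If all wrong votes agree, the vote errs exactly when more than half of the members err. Hence
$$\Big|L_N-\int\beta_N(W)\,d\mu\Big|\le\binom N2\Theta_n .$$
At a point where the infinite vote is correct, each wrong label has mass at most $1-W$. So two draws give different wrong labels there with probability at least $W(2W-1)$. Therefore
$$\mu(W>\tfrac12+\varepsilon)-\Theta_n/\varepsilon\le L_\infty\le\mu(W\ge\tfrac12).$$
Multiply by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

## D Proofs of the main results

**Proof of Theorems 1 and 3.** By Lemmas 10 and 4,
$$n\,\mathbb EL_N\to\mathbb EJ(e_N)=:c_Nd,\qquad n\,\mathbb E\,\mu(W>\tfrac12)\to c_\infty d,\qquad n\,\mathbb E\!\int\! W^2d\mu\to\mathbb EJ(pq)=\frac{c_1d}2 .$$
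These limits depend only on $\gamma$, which was defined without reference to $\Pi$.

Integrate Lemma 1(ii) over $v$ and take expectations. Since $\mathbb EJ(\operatorname{ent})=d$, this gives $a_N\le c_N\le b_N$. In the same way, Lemma 1(i) gives $\bar\eta=2c_\infty/c_1\le3/2$. Lemma 5 gives $\bar\eta\ge4/3+c_0$. When $d=1$, the cell is an interval and its marginals are uniform, so the upper bounds are attained.

By Lemma 10, $\eta_n$ converges in law to $T(\mathbf 1_{w>1/2})/T(w^2)$, whose denominator is almost surely positive. This ratio exceeds $4/3$ with positive probability, because the ratio of the means does. Finally, Lemma 6 and the bound $\mathbb ET(w^2)\ge a_1d/2$ give both concentration statements. ∎

**Proof of Theorem 2.** Given the training set, the teacher has law $\rho_n$. The labels impose linear inequalities on finitely many values of $f$. So the law $F_x$ of $f(x)$ under $\rho_n$ is log-concave and supported in $[-R,R]$. As in Lemma 4,
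$$\mathbb E'\int\psi(W)\,d\mu=\frac1{2R}\,\mathbb E_x\,J_{F_x}(\bar\psi). \tag{9}$$
Degenerate laws $F_x$ contribute zero. The others have bounded support, so they are not Laplace, and Proposition 1 gives the two inequalities.

For sharpness, take $n=0$ and let $f$ be a random constant. A uniform law gives $3/2$. A Laplace law truncated to $[-R,R]$ gives $4/3$ in the limit of small scale. ∎

**Proof of Corollary 1.** We showed above that $c_\infty/c_1=\bar\eta/2$. Parts (i), (iii) and (iv) of Lemma 1 are linear inequalities in the quantities $J_F(e_N)$, so they are preserved by integration. Apply them to $c_Nd=\mathbb E\int J_{F_v}(e_N)\,d\gamma$, and to $\mathbb E'L_N$ as given by (9). ∎
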